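\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{epigraph}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Game of Nontransitive Dice\\ with Three or More Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $m$ players chooses a die whose $n$ faces lie in $\{1,\dots,n\}$ and sum to $n(n+1)/2$. The highest roll wins, with ties broken uniformly. For two players and $n\ge4$, it is known that the only pure Nash Equilibrium has both players throw the standard die. We study $m\ge3$ and $n\ge4$. We determine exactly when the unique equilibrium, pure or mixed, is for everyone to throw the most spread out die: for even $n$ the condition is $n<2(2^m-m-1)/(m-1)$. We then prove that, for an absolute constant $C$, there is no symmetric pure equilibrium if $n\ge m^C2^m$, and no pure equilibrium at all if $n\ge m^C4^m$. Thus, for even $n$, the threshold for symmetric pure equilibria is $2^m$, up to a power of $m$.
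\end{abstract}

\newpage
\section{Introduction}\setlength{\epigraphwidth}{3in}
\epigraph{I have set my life upon a cast,\\ And I will stand the hazard of the die.}{William Shakespeare,\\ Richard III}

One die may tend to beat a second, the second a third, and the third the first. Gardner \cite{gardner} made this phenomenon widely known, and \cite{conrey} and \cite{polymath} study how often it occurs among dice with a common sum. It also makes the choice of a die a strategic problem, as Rump \cite{rump} observed for Efron's dice.

Hulko and Whitmeyer \cite{hw} let each of two players choose any $n$-sided die with faces in $\{1,\dots,n\}$ and the standard sum. They prove that for $n\ge4$ there is exactly one pure Nash Equilibrium, in which both players choose the standard die. This also follows from the work of Finkelstein and Thorp \cite{ft}, and from that of De Schuymer, De Meyer and De Baets \cite{dmd}, who treat other sums as well. These results all concern two players.

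Here we ask the same questions of existence and uniqueness for any number $m\ge3$ of players, again with $n\ge4$. When $n$ is small relative to $m$, the role of the standard die passes to the \emph{extreme} die, which has as many faces $1$ and $n$ as possible. We find a necessary and sufficient condition for this die to give the unique equilibrium, and the uniqueness extends to mixed strategies. When $n$ is large, pure equilibria disappear. For an absolute constant $C$, there is no symmetric one once $n\ge m^C2^m$, and none of any kind once $n\ge m^C4^m$.\footnote{The game is finite, so mixed equilibria always exist.} In particular, two is the only number of competing players for which pure equilibria exist for infinitely many $n$.

The closest work with more than two players is a second paper of Hulko and Whitmeyer \cite{hw2}, in which each player chooses an arbitrary distribution on $[0,1]$ with a given mean; see also Spiegler \cite{spiegler}. That game has a unique symmetric equilibrium for every $m$. As $m\to\infty$ it approaches a distribution on the two endpoints, but never equals it. The dice game differs in both respects. The extreme die is an exact equilibrium from an explicit number of players onward, and the fact that faces come in whole numbers rules out pure equilibria when $n$ is large.

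More broadly, the dice game is a relative of the Colonel Blotto and General Lotto games. Hart \cite{hart} studies discrete versions with two players, and \cite{myerson}, \cite{bej} and \cite{liu} study continuous versions with many players. We borrow two standard ideas from this literature and from that on all-pay auctions \cite{bkv}: a best response is supported by a line, and two players can be compared through the product of all the distribution functions. We need quantitative forms of both. For symmetric equilibria we also use the fact that high differences along the orbits of an analytic near-identity map are exponentially small. This comes from averaging theory; see Neishtadt \cite{neishtadt} and Gelfreich and Vieiro \cite{gv}. Playing such an estimate against integrality is in the spirit of Bombieri and Pila \cite{bp}. All the estimates we use are proved below.

\section{The Multiplayer Game}

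Throughout, $m\ge3$, $n\ge4$ and $h=\lfloor n/2\rfloor$. A \textbf{die} is a multiset of $n$ equally likely faces, with values in $\{1,\dots,n\}$ and sum $n(n+1)/2$. The \textbf{standard} die is $S_n=[1,2,\dots,n]$. The \textbf{extreme} die $X_n$ has $h$ faces equal to $1$, $h$ faces equal to $n$ and, if $n$ is odd, one face equal to $(n+1)/2$.

\begin{example}
The first three extreme dice are $X_4=[1,1,4,4]$, $X_5=[1,1,3,5,5]$ and $X_6=[1,1,1,6,6,6]$.
\end{example}

\subsection{The Game}

The $m$ players choose dice simultaneously and roll them independently. The winner is drawn uniformly from the players with the highest roll, and a player's payoff is her probability of winning. The payoffs therefore sum to $1$. A pure profile is \textbf{symmetric} if all players choose the same die.

\begin{example}
Let $m=3$ and $n=4$. Against two standard dice, $X_4$ earns $19/48>1/3$. Hence $(S_4,S_4,S_4)$ is not an equilibrium.
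\end{example}

Our main result is as follows.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following hold for all $m\ge3$ and $n\ge4$.
\begin{enumerate}
\item[(a)] The profile $(X_n,\dots,X_n)$ is the unique Nash Equilibrium if and only if
\begin{equation}\label{cond}
\begin{cases}
(m-1)h<2^m-m-1 & \text{when } n=2h,\\
h^{m-1}(mh+1)<(h+1)^m & \text{when } n=2h+1.
\end{cases}
\end{equation}
This is true whether or not mixed strategies are allowed.
\item[(b)] If $n\ge m^C2^m$, there is no symmetric pure Nash Equilibrium.
\item[(c)] If $n\ge m^C4^m$, there is no pure Nash Equilibrium.
\end{enumerate}
\end{theorem}

For instance, with six-sided dice and at least four players, the only equilibrium is for everyone to throw $[1,1,1,6,6,6]$. Part (a) will follow from Propositions \ref{guarantee} and \ref{second}. Parts (b) and (c) are Propositions \ref{sym} and \ref{asym}.

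\emph{From now on we subtract $1$ from every face}, and put $N=n-1$. Faces lie in $\{0,\dots,N\}$ and have mean $N/2$. A face equal to $N$ is a \textbf{top} face, and the others are \textbf{low}. No die has more than $h$ top faces.

We may break ties by adding to each roll an independent uniform variable on $[0,1)$. Let $G_i$ be the distribution function of player $i$'s perturbed roll. For an integer $k$, $nG_i(k)$ is the number of her faces smaller than $k$, and $G_i$ is linear between consecutive integers. Put
\[
H_i=\prod_{j\ne i}G_j,\qquad w_i(k)=\int_0^1H_i(k+t)\,dt .
\]
Then $w_i(k)$ is her probability of winning when she rolls $k$. It is nondecreasing in $k$, and her payoff from the die $[d_1,\dots,d_n]$ is $\frac1n\sum_f w_i(d_f)$. We shall use the constant
\[
A=\int_0^1(1-t)(1+t)^{m-2}\,dt=\frac{2^m-m-1}{m(m-1)} .
\]

\subsection{The Extreme Die}

With two players, the standard die guarantees a payoff of $1/2$ \cite{hw}. The extreme die has a similar property. Note that the two sides of \eqref{cond} cannot be equal for odd $n$, because $h\ge2$ is coprime to $h+1$.

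\begin{proposition}\label{guarantee}
If \eqref{cond} holds, then $X_n$ earns more than $1/m$ against any $m-1$ dice that are not all equal to $X_n$. If the reverse strict inequality holds, then $(X_n,\dots,X_n)$ is not an equilibrium.
\end{proposition}

\begin{proof}
Fix a player $i$ and write $W=n^{m-1}w_i$. Against copies of itself $X_n$ earns $1/m$, and we measure all changes from this baseline.

\emph{Even $n$.} Here $n^m$ times the payoff of $X_n$ is $hW(0)+hW(N)$. An opponent $j$ with $h-e$ top faces has $nG_j(N+t)=h(1+t)+e(1-t)$, and $e\ge1$ unless her die is $X_n$. So if some opponent does not use $X_n$, then $W(N)$ rises by at least $h^{m-2}A$. Meanwhile $W(0)$ falls by at most its baseline value $h^{m-1}/m$. Condition \eqref{cond} says that $A>h/m$, so the payoff rises.

For the converse, define a die $Y_n$ with $h-1$ top faces and, in addition, $\gamma_k$ faces equal to $k$ for $k=1,2,3$, where
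\[
\gamma_3=\lfloor (h-2)/2\rfloor,\qquad \gamma_2=h-2-2\gamma_3,\qquad \gamma_1=\gamma_3+3 .
\]
These $h+1$ additional faces sum to $N$ and lie strictly between $0$ and $N$. Against copies of $X_n$,
\begin{equation}\label{againstX}
\frac{mW(k)}{h^{m-1}}=
\begin{cases}1&k=0,\\ m&0<k<N,\\ 2^m-1&k=N.\end{cases}
\end{equation}
Hence the gain from switching to $Y_n$ has the sign of $(m-1)h-(2^m-m-1)$.

\emph{Odd $n$.} Now $n^m$ times the payoff of $X_n$ is $hW(0)+W(h)+hW(N)$. At the baseline, $W(0)=h^{m-1}/m$, $W(1)=h^{m-1}$ and $hW(0)+W(h)=(h+1)^m/m$. Replacing the low faces of $X_n$ by one $0$ and $h$ ones changes their contribution to $h^{m-1}(mh+1)/m$. This proves the second assertion, and we now assume \eqref{cond}.

Suppose first that every opponent has $h$ top faces, and that $r\ge1$ of them do not use $X_n$. Each of these has $h+1$ low faces with sum $h$, so at least one is $0$ and all are smaller than $h$. Thus $W(0)\ge h^{m-1-r}/m$, and by Bernoulli's inequality $hW(0)$ falls by at most $r(h-1)h^{m-1}/m$. Also $W(h)=\int_0^1(h+1)^r(h+t)^{m-1-r}dt$ rises by at least
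\[
r\int_0^1(1-t)(h+t)^{m-2}dt=r\,\frac{(h+1)^m-h^m-mh^{m-1}}{m(m-1)} .
\]
Since $W(N)$ is unchanged, the net gain is at least
\[
r\,\frac{(h+1)^m-h^{m-1}(mh+1)}{m(m-1)}>0 .
\]

Suppose next that the opponents have $(m-1)h-e$ top faces in all, where $e\ge1$. Then $hW(N)$ rises by at least $e\Gamma$, where
\[
\Gamma=h\int_0^1(1-t)(h+1+ht)^{m-2}dt
=\frac{(2h+1)^m-(h+1)^m-mh(h+1)^{m-1}}{hm(m-1)} .
\]
The other two terms fall by at most $(h+1)^m/m$ in total. So it suffices that $\Gamma>(h+1)^m/m$, that is,
\begin{equation}\label{oddneed}
\Big(\frac{2h+1}{h+1}\Big)^m>1+\frac{mh}{h+1}+h(m-1).
\end{equation}
Condition \eqref{cond} reads $(1+1/h)^m>m+1/h$. If $h\ge3$, this forces $m>h$, since $(1+1/h)^h<3$. It also forces $m\ge7$, since $(4/3)^m<m$ for $3\le m\le6$. Then \eqref{oddneed} follows from $(7/4)^m>m^2\ge1+m+(m-1)^2$. If $h=2$, condition \eqref{cond} forces $m\ge4$, and \eqref{oddneed} reads $(5/3)^m>8m/3-1$, which holds for $m\ge5$.

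There remains $h=2$, $m=4$, where $\Gamma=41/3$ and $(h+1)^m/m=81/4$. If $e\ge2$ we are done. If $e=1$, one opponent has four low faces with sum $6$. At least two of them are at most $2$, so $nG_j(2+t)\ge2t$ for her. The other two opponents have $nG_j(2+t)\ge2+t$. Hence $W(2)\ge\int_0^12t(2+t)^2dt=43/6$, and $41/3+43/6>81/4$.
\end{proof}

For even $n$, asymmetric equilibria appear at the boundary of \eqref{cond} and persist some way beyond it.

\begin{proposition}\label{second}
Let $n$ be even, and suppose that $(m,n)=(3,4)$ or that
\begin{equation}\label{range}
\frac{2(2^m-m-1)}{m-1}\le n\le\frac{4(2^m-1)}{m}-7 .
\end{equation}
Then $(X_n,\dots,X_n,Y_n)$ is a Nash Equilibrium.
\end{proposition}

\begin{proof}
Every die other than $X_n$ has at most $h-1$ top faces, so by \eqref{againstX} none of them does better than $Y_n$ against copies of $X_n$. Nor does $X_n$, since $(m-1)h\ge2^m-m-1$.

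For a player $i$ who uses $X_n$, put $v=n^{m-1}w_i/h^{m-2}$. Then $v(0)=0$, $v(1)=\gamma_1/2\le(h+4)/4$ and $v(2)=\gamma_1+\gamma_2/2=(h+4)/2$. If $N>3$, then $v(3)=h+1-\gamma_3/2\le(3h+7)/4$, and $v(k)=h+1$ for $4\le k<N$. So $v(k)\le k(h+4)/4$ for all $k<N$. On the other hand,
\[
v(N)=\frac{h(2^m-1)}m+A\ge\frac{(2h-1)(h+4)}4=\frac{N(h+4)}4 .
\]
For $(m,n)=(3,4)$ this inequality is $16/3\ge9/2$. Otherwise it follows from \eqref{range}, because $(2h-1)(h+4)<h(2h+7)$. Thus $v(k)\le kv(N)/N$ for all $k$, with equality at $0$ and $N$. All dice have the same sum, so $X_n$ is a best response.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Assume \eqref{cond}. If one player deviates from $(X_n,\dots,X_n)$, each of the others earns more than $1/m$, so she earns less. The profile is therefore an equilibrium. In any mixed equilibrium, each player earns at least $1/m$, since she could use $X_n$, and hence exactly $1/m$. By Proposition \ref{guarantee}, her opponents must all use $X_n$ with probability one. This gives uniqueness.

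If \eqref{cond} is strictly reversed, the profile is not an equilibrium. If its two sides are equal, then $n$ is even and equals the left side of \eqref{range}. For $m=3$ this means $n=4$. For $m\ge4$, the right side of \eqref{range} minus the left side exceeds
\[
\frac{2(m-2)}{m-1}\cdot\frac{2^m-1}m-5\ge\frac43\cdot\frac{15}4-5=0 .
\]
In both cases Proposition \ref{second} supplies a second pure equilibrium.
\end{proof}

\subsection{Best Responses}\label{br}

We turn to nonexistence. Write $f\lesssim g$, or $g\gtrsim f$, if $f\le m^Bg$ for an absolute constant $B$. Write $O^*(g)$ for a quantity whose absolute value is $\lesssim g$. Since $m\ge3$, this notation absorbs absolute constants. The constant $C$ of Theorem \ref{main} is chosen last, large in terms of the finitely many exponents $B$ that occur.

Put $\eps=2^{-m}$. In this subsection we fix a pure equilibrium and assume $n\ge m^C2^m$, that is, $\eps n\ge m^C$. Let
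\[
c_i=G_i(N),\qquad \pi_i=H_i(N).
\]
Thus $c_i$ is the proportion of low faces on die $i$, and $w_i(k)\le\pi_i$ for $k<N$. The constraint on the sum says that
\begin{equation}\label{budget}
N\Big(c_i-\frac12\Big)=\frac1n\sum_{\text{low faces } d\text{ of } i}d .
\end{equation}

Our first lemma uses a longer version of the one-step of \cite{hw}.

\begin{lemma}\label{exchange}
If the values $x<x+g<x'<x'+g$ all occur on die $i$, then $w_i(x+g)-w_i(x)=w_i(x'+g)-w_i(x')$.
\end{lemma}

\begin{proof}
The player may raise a face $x$ by $g$ and lower a face $x'+g$ by $g$. She may also raise a face $x'$ and lower a face $x+g$ by the same amount. These deviations have opposite effects on her payoff, and neither is profitable.
\end{proof}

The next lemma tests the equilibrium against the extreme die, as is done for the continuous game in \cite[Lemma 2.4]{hw2}.

\begin{lemma}\label{apriori}
For each $i$ we have $\frac12\le c_i\le\frac9{10}$, $2\eps\le\pi_i\le5\eps$ and $w_i(N)-\pi_i\ge\frac1{3m}$.
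\end{lemma}

\begin{proof}
Put $b_j=c_j-\frac12\ge0$, so that $G_j(N+t)=\frac{1+t}2+b_j(1-t)$. Player $i$ could earn at least $\frac N{2n}w_i(N)$ with $X_n$, and the payoffs sum to $1$. Keeping the terms of degree at most one in the $b_j$, we get
\[
2+\frac2N\ge\sum_iw_i(N)\ge2-2\eps+4\eps(m-1)A\sum_jb_j .
\]
Now $4\eps(m-1)A=4(1-(m+1)\eps)/m\ge2/m$. Hence $\sum_jb_j\le m\eps+m/N\le2/5$. This gives the bounds on $c_i$, and $2\eps\le\pi_i\le2\eps\exp(4/5)\le5\eps\le5/8$.

Finally, $H_i(N+t)$ is a polynomial in $t\in[0,1]$ of degree at most $m-1$. It has nonnegative coefficients, constant term $\pi_i$, and value $1$ at $t=1$. So it is at least $\pi_i+(1-\pi_i)t^{m-1}$, and integrating gives the last claim.
\end{proof}

\begin{lemma}\label{line}
For each $i$ there is a line $\ell_i(k)=\alpha_i+\lambda_ik$, with
\[
0\le\alpha_i\le\pi_i,\qquad \frac1{3mN}\le\lambda_i\le\frac2N,
\]
such that the \textbf{slack} $s_i=\ell_i-w_i$ is nonnegative on $\{0,\dots,N\}$ and vanishes at some value at most $N/2$. The slacks of the faces of die $i$ sum to at most $\lambda_iN\le2$, and no die has smaller total slack.
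\end{lemma}

\begin{proof}
Take a supporting line at $N/2$ of the least concave majorant of $w_i$. It meets $w_i$ at integers $p\le N/2\le q$, possibly equal. We have $\ell_i(p)\le\pi_i$ and $\ell_i(N)\ge w_i(N)$, so Lemma \ref{apriori} gives $\lambda_i\ge1/(3mN)$, and then $\alpha_i\le\pi_i$. Also $\alpha_i\ge w_i(0)\ge0$ and $\ell_i(N/2)\le1$, so $\lambda_i\le2/N$.

The sum of $\ell_i$ over the faces is the same for every die, so a best response minimizes total slack. There is a die all of whose faces equal $p$ or $q$, except perhaps for one face $d\in[p,q]$. Its total slack is at most $\ell_i(d)-w_i(p)=\lambda_i(d-p)\le\lambda_iN$.
\end{proof}

The function $H_i$ is nondecreasing, and it is convex on each interval $[k,k+1]$. Hence $H_i(k)\le w_i(k)\le\frac12(H_i(k)+H_i(k+1))$. It follows that
\begin{equation}\label{Hline}
\begin{aligned}
H_i(k)&\le\ell_i(k) &&(k\le N),\\
H_i(k+1)&\ge\ell_i(k)-s_i(k) &&(k<N),\\
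H_i(k)&\ge\ell_i(k)-\lambda_i-2s_i(k) &&(k<N).
\end{aligned}
\end{equation}
Moreover, for $k\le k'\le N$,
\begin{equation}\label{Hlip}
H_i(k')\max_{j\ne i}\big(G_j(k')-G_j(k)\big)\le H_i(k')-H_i(k)\le10\eps\sum_{j\ne i}\big(G_j(k')-G_j(k)\big).
\end{equation}
For the lower bound, change a single factor of the product. For the upper bound, change the factors one at a time and use $\pi_i/c_j\le10\eps$.

\begin{lemma}\label{mass}
Some player has at least $n/(8m)$ low faces of value at least $\eps N/5$.
\end{lemma}

\begin{proof}
The probability that no top face is rolled equals $c_i\pi_i$, for each $i$. It is also the probability that somebody wins with a low face, which is at least $\sum_i(c_i\alpha_i-2/n)$ by Lemma \ref{line}. So some $i$ has $\alpha_i\le\pi_i/m+4/n\le\pi_i/2$. For $k=\lceil\eps N/5\rceil$ we have $\lambda_ik\le\eps/2\le\pi_i/4$. Therefore
\[
\frac34\ge\frac{H_i(k)}{\pi_i}=\prod_{j\ne i}\frac{G_j(k)}{c_j}\ge1-2\sum_{j\ne i}\big(c_j-G_j(k)\big),
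\]
and some $j$ has $c_j-G_j(k)\ge1/(8m)$.
\end{proof}

Given $L\ge1$, call a value $k<N$ \textbf{tight} for player $i$ if it occurs on her die and $s_i(k)\le L\lambda_i$. By Lemma \ref{line}, at most $n/L$ of her low faces have values that are not tight for her.

\begin{lemma}\label{count}
Let $0\le x_0<x_1$ be integers, with $x_1$ tight for some player. If exactly $v$ values in $(x_0,x_1]$ are tight for at least one player, then
\[
x_1-x_0\le(2L+2)v+30m^2\eps n/L .
\]
\end{lemma}

\begin{proof}
List $x_0$ and these $v$ values in increasing order. Let $k<k'$ be neighbors in the list, with $k'$ tight for $i$. Let $\nu$ be the number of faces, on all the dice, strictly between $k$ and $k'$. By \eqref{Hline} and \eqref{Hlip},
\[
\lambda_i(k'-k-2-2L)\le H_i(k')-H_i(k+1)\le10\eps\nu/n .
\]
So $k'-k\le2L+2+30m\eps\nu$. Now sum over neighbors, noting that the numbers $\nu$ add up to at most $mn/L$.
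\end{proof}

\subsection{Symmetric Equilibria}

\begin{proposition}\label{sym}
If $n\ge m^C2^m$, there is no symmetric pure equilibrium.
\end{proposition}

We shall show that such an equilibrium produces a long sequence of integers of a kind that cannot exist. Let $Q(x,y)=\sum_{j=0}^{m-1}x^jy^{m-1-j}$, and let $R(x,y,z)$ be the sum of all monomials of degree $m-2$ in three variables. Then $Q(y,z)-Q(x,y)=(z-x)R(x,y,z)$.

\begin{lemma}\label{arith}
Let $0\le a_0<a_1<\dots<a_J\le n$ be integers such that the numbers $Q(a_k,a_{k+1})$, $0\le k<J$, form an arithmetic progression. Then $J\lesssim\log n$.
\end{lemma}

\begin{proof}
Put $r=\lceil\log_2n\rceil+2$ and $\rho=1/(10m)$. Suppose that $J\ge m^Br$ for a large absolute constant $B$. Let $\kappa=\lfloor J/2\rfloor$ and $u_k=a_{\kappa+k}/a_\kappa$, and write the common difference of the progression as $\delta a_\kappa^{m-1}$, where $\delta>0$. Since $Q(a_{\kappa-1},a_\kappa)\le ma_\kappa^{m-1}$, we have $(\kappa-1)\delta\le m$. For large $B$, therefore, $8mr\delta<\rho$ and $4mr\le J-\kappa$. The sequence satisfies $u_0=1$ and
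\[
(u_{k+2}-u_k)R(u_k,u_{k+1},u_{k+2})=\delta .
\]
Hence $u_{k+2}-u_k\le\delta$ for $k\ge0$, and $1\le u_k<1+\rho/2$ for $0\le k\le4mr$.

We extend this recurrence to complex variables. Let
\[
P(s)=\{(x,y)\in\mathbb C^2:|x-1|<s,\ |y-1|<s\}.
\]
If $(x,y)\in P(2\rho)$ and $|z-x|\le\rho$, each of the $M\ge3$ monomials of $R$ is within $(1+3\rho)^{m-2}-1<1/2$ of $1$. So $|R-M|\le M/2$. By Rouch\'e's theorem, comparing with $M(z-x)$, the equation $(z-x)R(x,y,z)=\delta$ has exactly one root $z=\Psi(x,y)$ with $|z-x|<\rho$. This root is simple, so $\Psi$ is holomorphic, and $|\Psi(x,y)-x|\le2\delta/M\le\delta$. The map
\[
F(x,y)=\big(\Psi(x,y),\Psi(y,\Psi(x,y))\big)
\]
is thus holomorphic on $P(\rho)$ and moves each coordinate by at most $\delta$. It sends $(u_k,u_{k+1})$ to $(u_{k+2},u_{k+3})$ for $0\le k\le4mr-3$.

Let $f$ be holomorphic with $|f|\le b$ on $P(s)$, where $s\le\rho$. For $\xi\in P(s-4\delta)$, the function $\zeta\mapsto f(\xi+\zeta(F(\xi)-\xi))$ is holomorphic and bounded by $b$ on $|\zeta|<4$. By the Schwarz lemma, $|f\circ F-f|\le b/2$ on $P(s-4\delta)$. Apply this $r$ times, starting with $f(x,y)=x$, $s=\rho$ and $b=2$. Since $4r\delta\le\rho/2$, we obtain
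\[
\Big|\sum_{j=0}^r(-1)^{r-j}\binom rj u_{k+2j}\Big|\le2^{1-r}<\frac1n\qquad(0\le k\le2mr+1).
\]
Each of these sums is an integer multiple of $1/a_\kappa\ge1/n$, so it is zero. Consequently there are real polynomials $p,q$ of degree less than $r$ with $u_{2j}=p(j)$ and $u_{2j+1}=q(j)$ for $0\le j\le mr$. Neither is constant.

The equation $Q(p(t),q(t))=Q(u_0,u_1)+2\delta t$ holds at $mr+1$ points, and both sides have degree less than $mr$. So it is a polynomial identity. But
\[
Q(p,q)=\prod_{\omega^m=1,\ \omega\ne1}(p-\omega q).
\]
As $m\ge3$, at least two of these $\omega$ are not real, and the corresponding factors are not constant. The product cannot have degree exactly one, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sym}]
Suppose there is such an equilibrium, and drop the subscripts. Take $L=600m^2$. By Lemma \ref{mass} there is a tight value $x_1\ge\eps N/5$. Lemma \ref{count}, with $x_0=0$, then shows that the die has $\gtrsim\eps n$ distinct low values.

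Suppose that $0<k<N$, and that $k$ occurs on the die while $k-1$ does not. Then $w(k-1)=H(k)$ and $w(k+1)\ge H(k+1)$. Also $H=G^{m-1}$ is strictly convex on $[k,k+1]$. Hence $w(k-1)+w(k+1)>2w(k)$. If there were two such values $k,k'$, it would be profitable to replace the faces $(k,k')$ by one of $(k+1,k'-1)$ and $(k-1,k'+1)$. So there is at most one, and the low values form at most two blocks of consecutive integers.

Some block $\{b,\dots,b+J-1\}$ therefore has length $J\gtrsim\eps n$, and in particular $J\ge5$. By Lemma \ref{exchange} with $g=1$, any two nonadjacent increments of $w$ on this block are equal. Hence all are equal. The integers $a_k=nG(b+k)$, $0\le k\le J$, are strictly increasing, and $Q(a_k,a_{k+1})=mn^{m-1}w(b+k)$. Lemma \ref{arith} gives $\eps n\lesssim\log n$. This implies $\sqrt n\lesssim2^m$, hence $\log n\lesssim1$, and hence $\eps n\lesssim1$. For large $C$ this contradicts $\eps n\ge m^C$.
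\end{proof}

\subsection{Arbitrary Pure Equilibria}

As Proposition \ref{second} shows, the players need not use the same die in equilibrium. It remains to deal with this possibility.

\begin{proposition}\label{asym}
If $n\ge m^C4^m$, there is no pure equilibrium.
\end{proposition}

Fix a pure equilibrium with $n\ge m^C4^m$. We first show that the $G_j$ nearly agree over a long range of values. On that range, an increment of $w_i$ is nearly an integer multiple of a slowly growing quantity, and this will contradict Lemma \ref{exchange}.

Keep the notation of Section \ref{br}, and put
\[
\tau=n^{-1/2},\qquad \sigma=\eps\tau,\qquad \theta=\tau/\eps\le m^{-C/2},\qquad k_0=\Big\lceil\frac{\eps N}{200m}\Big\rceil .
\]
Note that $1/n=\theta\sigma$, so $\lambda_i\le\sigma$. Each player has at least $n/10$ top faces, so $s_i(N)\le20/n\le\sigma$. Also $\ell_i(k)\gtrsim\eps$ whenever $k\ge k_0/4$.

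Call a value $k<N$ \textbf{good} for $i$ if $s_i(k)\le2\sigma$. Call a low face of die $i$ \textbf{bad} if its value is not good for $i$. By Lemma \ref{line}, each die has at most $\theta n$ bad faces, and at most $2\theta n$ faces of slack greater than $\sigma$.

Let $K$ be the least integer with $\ell_i(K)\ge\pi_i+2\sigma$ for all $i$. Lemmas \ref{apriori} and \ref{line} give
\[
1\le K\lesssim\eps n,\qquad N-K\gtrsim n .
\]
Every good value is at most $K$. For $k<N$ we have $s_i(k)\ge\lambda_i(k-K)$, and so
\begin{equation}\label{tail}
\sum_{\text{low faces } d\text{ of } i}\max(d-K,0)\le N .
\end{equation}

Above $k_0$, the bound on the number of bad faces can be improved.

\begin{lemma}\label{few}
Each player has $\lesssim\tau n$ bad faces of value at least $k_0$.
\end{lemma}

\begin{proof}
Fix $i$, and let $z$ be the least value with $s_i(z)\le\sigma$. By Lemma \ref{line}, $z\le N/2$. We claim that $z\le k_0/2$.

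Suppose not, and put $k'=\lceil k_0/4\rceil$. By the choice of $z$ we have $G_i(z)\le2\theta$. For $j\ne i$ and $k'\le k<z$, it follows that $w_j(k)\le H_j(z)\le20\theta\eps$, whereas $\ell_j(k)\gtrsim\eps$. So $s_j(k)>\sigma$. Hence $G_j(z)-G_j(k')\le2\theta$, and \eqref{Hlip} gives $H_i(z)-H_i(k')\lesssim\theta\eps$. But \eqref{Hline} gives
\[
H_i(z)-H_i(k')\ge\lambda_i(z-k'-1)-2\sigma\gtrsim\eps .
\]
This contradiction proves the claim.

Put $Z=K+\eps N$. By \eqref{tail}, at most $1/\eps\le\tau n$ low faces exceed $Z$. Let $d_1,\dots,d_M$ be the bad faces in $[k_0,Z]$, and let
\[
r=\Big\lceil\frac{4\lambda_iZ^2}{\sigma N}\Big\rceil\lesssim\frac1\theta .
\]
It suffices to show that $M<2rN/k_0$, since this bound is $\lesssim1/(\theta\eps)=\tau n$.

Otherwise, as each $d_f-z\ge k_0/2$, there is a least $t\le M$ such that
\[
\sum_{f\le t}(d_f-z)=r(N-z)+e\quad\text{with } e\ge0 .
\]
Then $e<d_t-z$. Since $d_f<N$ we have $t>r$, and since $d_f\le Z$ we have $t\ge rN/(2Z)\ge2\lambda_iZ/\sigma$. Replace these $t$ faces by $r$ top faces, one face $z+e$, and $t-r-1$ faces $z$. The sum is unchanged. As $s_i(z+e)\le s_i(z)+\lambda_ie$, the new faces have total slack at most $t\sigma+\lambda_iZ\le\frac32t\sigma$. The old faces had total slack greater than $2t\sigma$, contrary to Lemma \ref{line}.
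\end{proof}

Number the players so that $c_1$ is largest, and put
\[
u_0=\max_iG_i(k_0),\qquad \eta=c_1-u_0 .
\]

\begin{lemma}\label{close}
We have $\eta\gtrsim1$. Moreover, for all players $i,j$ and all integers $0\le k\le N$,
\[
G_i(k)\le\max\{u_0,G_j(k)\}+O^*(\tau).
\]
\end{lemma}

\begin{proof}
Since $G_iH_i=G_jH_j$, \eqref{Hline} shows that if $k$ is good for $i$, then
\begin{equation}\label{compare}
G_j(k+1)\big(\ell_j(k)+\lambda_j\big)\ge G_i(k+1)\big(\ell_i(k)-2\sigma\big).
\end{equation}

\emph{Step 1: the last good value.} Suppose that $c_i\ge\frac12+\frac\eps{80m}$. By \eqref{budget} and \eqref{tail},
\[
\frac{\eps N}{80m}\le k_0+K\big(c_i-G_i(k_0)\big)+1,
\]
so $c_i-G_i(k_0)\gtrsim1$. By Lemma \ref{few}, the largest good value $y_i$ of player $i$ lies in $[k_0,K]$ and satisfies $G_i(y_i+1)\ge c_i-O^*(\tau)$. Since $\ell_i(y_i)\le\pi_i+2\sigma\lesssim\eps$, inequality \eqref{compare} gives
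\begin{equation}\label{last}
c_j\ell_j(y_i)\ge c_i\ell_i(y_i)-O^*(\sigma)\qquad\text{for all } j .
\end{equation}
This applies to $i=1$, because Lemma \ref{mass} and \eqref{budget} give $c_1\ge\frac12+\frac\eps{40m}$.

\emph{Step 2: the $c_j$ nearly agree.} Fix $j\ne1$ and put $\Delta=c_1-c_j\ge0$. Let $\Pi(t)$ be the product of $G_l(N+t)$ over $l\ne1,j$, so that $t^{m-2}\le\Pi(t)\le1$ on $[0,1]$. From $G_l(N+t)=c_l+t(1-c_l)$ we compute
\begin{align}
w_j(N)-w_1(N)&=\Delta\int_0^1(1-t)\Pi(t)\,dt\in\Big[\frac\Delta{m^2},\Delta\Big],\label{top1}\\
c_jw_j(N)-c_1w_1(N)&=-\Delta\int_0^1t\,\Pi(t)\,dt\le-\frac\Delta m .\label{top2}
\end{align}
We claim that $\Delta\lesssim\tau$. In proving this we may assume $\Delta\ge m^B\tau$, for a large absolute constant $B$.

The affine function $\varphi=c_j\ell_j-c_1\ell_1$ satisfies $\varphi(y_1)\ge-O^*(\sigma)$ by \eqref{last}, and $\varphi(N)\le-\Delta/m+\sigma$ by \eqref{top2}. Hence
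\[
\Big(1-\frac{y_1}N\Big)\varphi(0)=\varphi(y_1)-\frac{y_1}N\varphi(N)\ge\frac{k_0\Delta}{mN}-O^*(\sigma)\ge3\sigma .
\]
As $c_j\le c_1\le1$, it follows that $\alpha_j\ge\alpha_1+3\sigma$. By \eqref{top1}, also $\ell_j(N)\ge\ell_1(N)+3\sigma$. So $\ell_j\ge\ell_1+3\sigma$ on all of $[0,N]$.

Now \eqref{compare}, applied at a value $k$ that is good for $j$, gives $G_1(k+1)\ge G_j(k+1)$. Player $j$ has at most $\theta n$ bad faces, so $G_1(k)\ge G_j(k)-\theta$ for all $k\le N$. The two dice have equal means, and therefore
\[
0=\sum_{k=1}^N\big(G_1(k)-G_j(k)\big)\ge-\theta K+(N-K)\Delta-\sum_{k=K+1}^N\big(c_1-G_1(k)\big).
\]
The last sum is at most $1$, by \eqref{tail}. Thus $\Delta\lesssim\theta\eps+1/n\lesssim\tau$, as claimed.

Since $\tau=\theta\eps$, Step 1 now applies to every player. In particular, $\eta\gtrsim1$.

\emph{Step 3: the lines nearly agree.} For any $i,j$ put $\psi=\ell_i-\ell_j$. By Step 2 and \eqref{last}, $\psi(y_i)\lesssim\sigma$. By Step 2 and \eqref{top1}, $|\psi(N)|\lesssim\tau$. So for $0\le k\le K$,
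\[
\psi(k)=\frac{N-k}{N-y_i}\,\psi(y_i)+\frac{k-y_i}{N-y_i}\,\psi(N)\lesssim\sigma+\eps\tau\lesssim\sigma .
\]
Interchanging $i$ and $j$, we get $|\ell_i-\ell_j|\lesssim\sigma$ on $[0,K]$.

If $k'\ge k_0$ is good for $i$, then $\ell_j(k')\gtrsim\eps$, and \eqref{compare} now gives
\[
G_i(k'+1)\le G_j(k'+1)+O^*(\tau).
\]
Given $k\le N$, apply this to the largest good value $k'\in[k_0,k)$. By Lemma \ref{few} we obtain $G_i(k)\le G_j(k)+O^*(\tau)$. If there is no such $k'$, Lemma \ref{few} gives $G_i(k)\le u_0+O^*(\tau)$ instead.
\end{proof}

\begin{proof}[Proof of Proposition \ref{asym}]
By Lemma \ref{close}, for every integer $k\le N$,
\begin{equation}\label{agree}
G_1(k)\ge u_0+\eta/2\quad\Longrightarrow\quad G_j(k)=G_1(k)+O^*(\tau)\ \text{ for all } j .
\end{equation}

\emph{Step 1: some player has many tight values.} The parameter $L\ge10/\eta$ will be a fixed power of $m$, chosen below. Since $C$ is chosen afterwards, we may assume $(2L+2)\lambda_i\le\sigma$ for all $i$. In particular, tight values are good. Until $L$ is fixed, the implied constants do not depend on it.

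Let $x_1$ be the largest tight value of player $1$, so that $G_1(x_1+1)\ge c_1-1/L$. Let $x_0$ be her least tight value with $G_1(x_0+1)\ge u_0+\eta/2$. Then
\[
k_0\le x_0\le x_1\le K,\qquad G_1(x_0)\le u_0+\eta/2+1/L .
\]
By Lemma \ref{close},
\[
G_2(x_1+1)-G_2(x_0)\ge\eta/2-2/L-O^*(\tau)\ge\eta/4 .
\]
Also $H_1(x_1+1)\ge\ell_1(x_1)-\sigma\gtrsim\eps$. So \eqref{Hlip} and \eqref{Hline} give
\[
\eps\lesssim H_1(x_1+1)-H_1(x_0)\le\lambda_1(x_1-x_0)+\sigma ,
\]
and hence $x_1-x_0\gtrsim\eps n$. Now fix $L$ so large that $30m^2\eps n/L$ is at most half of this lower bound. From here on, $L\lesssim1$. By Lemma \ref{count}, some player $i$ has tight values $v_1<\dots<v_T$ in $(x_0,x_1]$ with $T\gtrsim\eps n$.

Consider the $T-L-1$ pairs $(v_t,v_{t+L+1})$. Each has a gap greater than $L$, and the gaps sum to at most $(L+1)K\lesssim\eps n$. At least half of the pairs have at most twice the average gap, and we call these \emph{short}. Thus there are $\gtrsim\eps n$ short pairs $(x,x+g)$, and each has $L<g\lesssim1$.

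\emph{Step 2: the increment across a short pair.} Let $(x,x+g)$ be short. By \eqref{Hline},
\[
H_i(x+g+1)-H_i(x)\le\lambda_i(g+2+2L)\lesssim1/n,\qquad H_i(x+g+1)\gtrsim\eps .
\]
By \eqref{Hlip}, each opponent of $i$ therefore has $\lesssim1/\eps$ faces in $[x,x+g]$. Put $u=G_1(x)$, so that $u\ge u_0+\eta/2\gtrsim1$. Since $1/(\eps n)\le\tau$, \eqref{agree} shows that $G_j=u(1+O^*(\tau))$ throughout $[x,x+g+1]$, for every $j\ne i$.

Let $\gamma(k)$ be the total number of faces equal to $k$ on the opponents' dice, and define the integer
\[
I=\gamma(x)+2\gamma(x+1)+\dots+2\gamma(x+g-1)+\gamma(x+g)\lesssim1/\eps .
\]
Then
\[
\sum_{j\ne i}\int_0^1\big(G_j(x+g+t)-G_j(x+t)\big)dt=\frac I{2n} .
\]
Expand $H_i(x+g+t)-H_i(x+t)$ by changing one factor at a time. Each nonnegative difference $G_j(x+g+t)-G_j(x+t)$ is multiplied by $m-2$ factors, each equal to $u(1+O^*(\tau))$. Hence
\begin{equation}\label{increment}
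w_i(x+g)-w_i(x)=\frac I{2n}\,u^{m-2}\big(1+O^*(\tau)\big).
\end{equation}
The left side is at least $\lambda_i(g-L)>0$, so $I\ge1$. We also have $H_i(x)=u^{m-1}(1+O^*(\tau))$.

\emph{Step 3: counting the short pairs.} Sort the short pairs into classes according to $(g,I)$. There are $\lesssim1/\eps$ classes. Take two pairs of one class, starting at $x$ and at $x'>x+g$. By Lemma \ref{exchange}, their increments \eqref{increment} are equal. Since $I\ge1$ and $m\ge3$, this forces $G_1(x')=G_1(x)(1+O^*(\tau))$. Hence $H_i(x')=H_i(x)(1+O^*(\tau))$. As $H_i(x)\le5\eps$, \eqref{Hline} gives
\[
\lambda_i(x'-x)-\sigma\le H_i(x')-H_i(x)\lesssim\eps\tau=\sigma .
\]
So $x'-x\lesssim\sigma n=1/\theta$. The same bound holds trivially when $x<x'\le x+g$.

Each class thus contains $\lesssim1/\theta$ pairs, and there are $\lesssim1/(\theta\eps)=\theta\eps n$ short pairs in all. Comparing with Step 1, we get $\theta\gtrsim1$. For large $C$ this contradicts $\theta\le m^{-C/2}$, which proves the proposition and completes the proof of Theorem \ref{main}.
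\end{proof}

Finally, we restate the result with the number of sides held fixed.

\begin{corollary}
Let $n$ be even and sufficiently large, and let $m\ge3$.
\begin{enumerate}
\item If $m\ge\log_2n+\log_2\log_2n$, then $(X_n,\dots,X_n)$ is the unique equilibrium, pure or mixed.
\item If $m\le\log_2n-C\log_2\log_2n$, there is no symmetric pure equilibrium.
\item If $2m\le\log_2n-C\log_2\log_2n$, there is no pure equilibrium.
\end{enumerate}
\end{corollary}

\begin{proof}
The quantity $2(2^m-m-1)/(m-1)$ increases with $m$, and it equals $(2+o(1))n$ at $m=\log_2n+\log_2\log_2n$. So the first statement follows from Theorem \ref{main}(a). In the other two cases $m\le\log_2n$, which gives $m^C2^m\le n$ and $m^C4^m\le n$, respectively.
\end{proof}

For even $n$, then, the number of players $m\ge3$ at which symmetric pure equilibria appear is $\log_2n+O(\log\log n)$. We have not computed $C$, and we do not classify the equilibria for every pair $(m,n)$. For even $n$, Proposition \ref{second} gives asymmetric pure equilibria up to about $n=2^{m+2}/m$, while Proposition \ref{asym} excludes them only from $n=m^C4^m$ onward. We do not know whether the base $4$ can be lowered to $2$. For odd $n$, condition \eqref{cond} requires $m$ to be at least of order $n\log n$, so the undecided range is wider.

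\end{document}
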